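# Private and Frugal Training: How Many Secret Bits Does Privacy Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient private optimizers such as DP-MicroAdam compress state that is computed after the noise is added. Privacy depends on a different resource: the state that must stay hidden. We study what $S\le d$ such bits are worth to an arbitrary algorithm that averages clipped gradients in dimension $d$ to error $\alpha$.

On arbitrary data, $(\varepsilon,\delta)$-differential privacy requires $\tilde\Theta(d/(\varepsilon\alpha^2\sqrt S))$ examples. On i.i.d. data, $\rho$-concentrated privacy requires $\tilde\Theta(d/(S\alpha^2)+d/(\alpha\sqrt{\rho S}))$. At constant accuracy, both bounds force nearly $d$ secret bits on any algorithm that matches the Gaussian mechanism. This barrier falls for i.i.d. data under $(\varepsilon,\delta)$-privacy, where we reach the optimal sample size with $\tilde O(d^{3/4})$ secret bits.

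## 1 Introduction

Non-private SGD can write each gradient into the weights and forget it. Training under differential privacy (DP) [1] does not work this way. DP-SGD [2] adds noise to the sum of a large batch, and the unfinished sum, which is as large as the model, must remain hidden.

Hudişteanu, Kalinin and Cyffers [3] ask for private training that is also frugal in memory. Their optimizer, DP-MicroAdam, applies the top-$k$ selection and quantized error feedback of MicroAdam [4] to noisy gradients. This shrinks the optimizer state but leaves the hidden accumulator intact. Could some form of sparsification, error feedback or noise correlation shrink it too?

In this work, we answer this question for all algorithms, with no assumption on their updates or their noise. We make three contributions.

(i) We determine the optimal trade-off between secret memory, data and passes for averaging arbitrary gradients under $(\varepsilon,\delta)$-DP. Up to logarithms, $S\le d$ secret bits are worth a batch of $\sqrt S/\varepsilon$ examples and no more.

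(ii) We show that a $\rho$-concentrated private algorithm with $S$ secret bits reveals $O(n\sqrt{\rho S})$ bits about $n$ examples, whatever its task. This gives the optimal trade-off for i.i.d. data.

(iii) We give an $(\varepsilon,\delta)$-DP algorithm for i.i.d. data that beats both trade-offs by a polynomial factor. It matches the Gaussian mechanism with sublinear secret memory.

## 2 Background

### 2.1 Private Algorithms with Secret Memory

An algorithm reads examples $x_1,\dots,x_n$ from the unit ball of $\mathbb R^d$. At each step it has the current example, a *secret state* in $\{0,1\}^S$, everything it has published, and fresh randomness. It publishes a message of any length and overwrites the state. Computation within a step is unrestricted. There is one pass, unless we specify $p$ passes in the same order.

The published messages form the *transcript* $\Pi$, and the output $\hat x$ is a function of $\Pi$. We impose one of two conditions on streams that differ in one example:

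- **$(\varepsilon,\delta)$-DP:** $\Pr[\Pi\in E]\le e^\varepsilon\Pr[\Pi'\in E]+\delta$ for all events $E$.
- **$\rho$-zCDP** [5]: $D_\lambda(\Pi\|\Pi')\le\rho\lambda$ for all Rényi orders $\lambda>1$. Gaussian mechanisms and their compositions have this property.

The *worst-case error* is the supremum over streams of $(\mathbb E\|\hat x-\bar x\|^2)^{1/2}$, where $\bar x$ is the average of the stream. The *i.i.d. error* is the supremum over distributions of $(\mathbb E\|\hat x-\mathbb Ex_1\|^2)^{1/2}$.

### 2.2 What DP-MicroAdam Keeps Secret

The privacy analysis of [3] allows every noisy gradient to be published. The weights, the error buffer and the sliding window are functions of these gradients, so they cost no secret bits. Only the sum of clipped gradients within a batch is secret. If an algorithm hides its intermediate weights, they count toward $S$.

When examples are sampled with replacement, the stream is i.i.d. and $n$ counts gradient evaluations. Our privacy parameters are then those before amplification by sampling.

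### 2.3 Earlier Bounds on Memory and Privacy

**The two extremes.** The case $S=0$ is the sequentially interactive local model, which is equivalent to pan-privacy against repeated intrusions [6]. Mean estimation there takes about $d/(\alpha\varepsilon)^2$ examples [7]. With unlimited memory and $\delta\ll1/n$, it takes $\tilde\Theta(1/\alpha^2+\sqrt d/(\alpha\varepsilon))$ [8, 9]. We know of no earlier characterization between these extremes.

**Space lower bounds.** Dinur et al. [10] separate private from non-private space for a constructed problem, under cryptographic assumptions. Epasto, Lyu and Manurangsi [11] prove unconditional separations for user-level privacy, for problems such as a promise version of distinct elements. Wu, Wang and Deng [12] determine the memory cost of non-private Gaussian mean estimation. Our bounds concern example-level privacy, need no promise, and hold even with unlimited public storage.

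**Restricted optimizers.** Menart and Nikolov [13] bound the gradient complexity of methods that use a private oracle, with a penalty for small batches. Dvijotham et al. [14] reduce the number of dense buffers needed for correlated noise. Kalinin et al. [15] avoid such buffers by regenerating pseudorandom noise. We assume neither a batch structure nor a linear mechanism.

## 3 The Algorithms

Both algorithms first encode each example as a sign vector, as in [16]. Put $D=2d$. By Kashin's theorem [17], there are an absolute constant $K$ and a matrix $U\in\mathbb R^{d\times D}$ with $\|U\|\le1$ such that every $x$ in the unit ball equals $(K/\sqrt D)Ua$ for some $a\in[-1,1]^D$.

We round $a$ at random to $z\in\{\pm1\}^D$ with $\mathbb Ez=a$. Privacy for sign vectors implies privacy for the original stream. A mean squared error of $\alpha^2$ per coordinate becomes at most $K^2\alpha^2$ after mapping back through $(K/\sqrt D)U$.

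> **Algorithm 1: Sparse accumulation** (window length $m$, sparsity $s$, $\sigma^2=2/\rho$)
>
> For each window $w$ of $m$ consecutive examples:
> 1. Publish a set $I_w$ of $s$ coordinates.
> 2. Sum these coordinates over the window in $s$ secret counters.
> 3. Publish the counters plus $\mathcal N(0,\sigma^2sI_s)$, then erase them.

Algorithm 1 is made of standard parts; what is new is that it is optimal.

The second algorithm releases most of its output without noise. It uses the ball-carving partition of [18]. Balls of radius $\alpha\sqrt q$ arrive in $\mathbb R^q$ as a homogeneous space-time Poisson process, and each point joins the cell of the first ball that covers it. The center of that ball is the cell's center. Define the *purity* of a point $v$ by
$$
\kappa(v)=\max_{\text{cells }\mathcal C}\ \Pr_G[v+\tau G\in\mathcal C],\qquad G\sim\mathcal N(0,I_q),\quad \tau=\frac{\alpha}{400\sqrt q},
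$$
and call a maximizer the *heaviest cell* at $v$.

> **Algorithm 2: Vote, then release** (parameters $q,m,H,L,R$)
>
> 0. Split the coordinates into blocks of size $q$, padding the last block with ones. Publish $L$ independent partitions for each block.
> 1. **Vote.** Take the blocks $H$ at a time. For each group, read an *epoch* of $q$ fresh windows of $m$ examples.
>    - Each block of the group casts $R$ votes on each of its partitions.
>    - Each vote secretly and independently picks a uniform window, computes the block's mean $v$ there, and stores a bit that is 1 with probability $\frac14+\frac12\kappa(v)$.
>    - Abort if some window is picked by more than $2HLR/q$ votes. Otherwise, publish the bits at the end of the epoch.
>    - For each block, select the partition with the most ones.
> 2. **Release.** Take the blocks $\lceil H/q\rceil$ at a time. For each group, read one fresh window and compute the block means $v_b$ and their purities $\kappa_b(v_b)$ in the selected partitions. If $\min_b\kappa_b(v_b)+\mathrm{Lap}(1/(8L))\ge\frac34$, publish the center of each block's heaviest cell. Otherwise abort.
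> 3. Map the centers back to $\mathbb R^d$ and project onto the unit ball. After an abort, output $0$.

Stage 2 is propose-test-release [19], and rounding by random partitions is familiar from replicable estimation [20]. The new step is the vote. A few stored bits certify a partition in which $q$ coordinates round stably. The secret state can therefore cover far more coordinates than it has bits.

## 4 Guarantees for Private and Frugal Algorithms

We state the results here and prove them in the appendix. Tildes hide powers of $\log(nd/(\alpha\delta\rho))$, and $c,C$ denote positive absolute constants.

**Assumption 1.** The dimension $d$ is larger, and $\alpha$ is smaller, than suitable absolute constants. Moreover $S\ge1$, $\varepsilon,\rho\le1$, $0<\delta\le\varepsilon/(2d)$, and $n,1/\alpha\le e^{d/4}$.

**Theorem 1 (arbitrary data).** *Under Assumption 1, let $n\ge2\sqrt d/\varepsilon$ and $pS\le(d\ln d)/64$. Every $p$-pass $(\varepsilon,\delta)$-DP algorithm with $S$ secret bits has squared worst-case error at least*
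$$
c\,e^{-16pS/d}\,\min\Big\{1,\ \frac{d}{\varepsilon n\sqrt{\min(pS,d)}}\Big\}.
$$
*If $pS\le d$ and $S\ge\lceil\log_2(2n+1)\rceil$, Algorithm 1 matches this bound up to logarithms. In that range, the number of examples needed for error $\alpha$ is*
$$
n=\tilde\Theta\Big(\frac{d}{\varepsilon\alpha^2\sqrt{pS}}\Big).
$$

Even at one secret bit per parameter, a single pass has error of order $(\sqrt d/(\varepsilon n))^{1/2}$. This is the square root of the error of the Gaussian mechanism. If $\varepsilon n=d^{1/2+\Theta(1)}$ and $1/\delta$ is polynomial in $d$, matching that mechanism takes $\Omega(d\log d)$ bits, the size of a dense fixed-point accumulator.

The next theorem is not specific to averaging.

**Theorem 2 (information bound).** *Let $V$ be any random variable. Suppose that, given $V$, the examples are independent, and each has a law within total variation $\gamma$ of a fixed law $P_0$. Every $\rho$-zCDP algorithm with $S\ge1$ secret bits satisfies*
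$$
I(V;\Pi)\le2n\gamma\big(\sqrt{\rho S}+\rho\big).
$$

Taking $V$ to be the dataset and $\gamma=1$ covers every distribution on datasets. Without a memory limit, the corresponding bound is $\rho n^2$ [5].

**Theorem 3 (i.i.d. data, zCDP).** *Under Assumption 1, let $\lceil\log_2(2n+1)\rceil\le S\le d$. The number of examples needed for i.i.d. error $\alpha$ under $\rho$-zCDP is*
$$
n=\tilde\Theta\Big(\frac{d}{S\alpha^2}+\frac{d}{\alpha\sqrt{\rho S}}\Big).
$$
*The lower bound $n\ge cd/(S\alpha^2)$ also holds under $(\varepsilon,\delta)$-DP.*

Theorem 1 uses non-i.i.d. data, and Theorem 3 uses zCDP. The square-root law is false without both restrictions.

**Theorem 4 (i.i.d. data, approximate DP).** *Under Assumption 1, let $\alpha\le\varepsilon$ and $S\ge C\ln^3(d/(\alpha\delta))$. With suitable parameters, Algorithm 2 is $(\varepsilon,\delta)$-DP on all streams, uses at most $S$ secret bits, and has i.i.d. error at most $\alpha$ with*
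$$
n=\tilde O\Big(\frac1{\alpha^2}+\frac{\sqrt d}{\alpha\varepsilon}+\frac{d}{S\alpha^2}+\frac{d}{S^{2/3}\alpha^{4/3}\varepsilon^{2/3}}\Big).
$$
*In particular, $\tilde O(d^{3/4}\sqrt{\varepsilon/\alpha})$ secret bits give the unlimited-memory rate $\tilde O(1/\alpha^2+\sqrt d/(\alpha\varepsilon))$.*

At $S=d^{3/4}$ and constant $\alpha,\varepsilon,\rho$, Algorithm 2 uses $\tilde O(\sqrt d)$ examples. Every zCDP algorithm needs $\Omega(d^{5/8})$. With unlimited memory, the two privacy notions differ only by logarithms on this problem.

**Table 1.** Results for constant $\alpha,\varepsilon,\rho$ and $S\le d$, up to logarithms.

| Data | Privacy | Examples needed | Secret bits needed for $n\approx\sqrt d$ |
|---|---|---|---|
| Arbitrary | $(\varepsilon,\delta)$ | $d/\sqrt S$ | $d$ |
| I.i.d. | zCDP | $d/\sqrt S$ | $d$ |
| I.i.d. | $(\varepsilon,\delta)$ | between $\sqrt d+d/S$ and $\sqrt d+d/S^{2/3}$ | between $d^{1/2}$ and $d^{3/4}$ |

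## 5 Consequences for Training

**Optimization.** The loss $\frac12\|\theta-x\|^2$ has excess risk equal to half the squared error of $\theta$ as an estimate of the mean. Our lower bounds therefore apply to every private optimizer in the model.

In the other direction, let $f$ be $\beta$-smooth with initial gap $\Delta$, and let i.i.d. examples give unbiased gradients of norm at most one. By Appendix B, each window of Algorithm 1 yields an unbiased gradient with second moment $M^2=O(d/s)$. There are $W=\lfloor n/m\rfloor$ windows, with $m=\lceil\sigma\sqrt s\rceil$. If $W\ge1$, the descent lemma gives, for the best step size $\eta$,
$$
\frac1W\sum_w\mathbb E\|\nabla f(\theta_w)\|^2\le\frac{\Delta}{\eta W}+\frac{\beta\eta M^2}{2}
=\tilde O\Big(\sqrt{\tfrac{\beta\Delta d}{\varepsilon n\sqrt S}}\Big).
$$

**Sparse gradients.** If the mean is $k$-sparse, then $d$ can be replaced by $k$ in Theorems 1, 3 and 4, up to logarithms. The lower bounds follow by restricting to $k$ coordinates.

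For the upper bounds, publish an $r\times d$ matrix $A$ with $\mathcal N(0,1/r)$ entries, where $r=C(k\ln d+\ln(1/\alpha))$. With probability $1-\alpha^2$, it satisfies $\|Au\|\ge\|u\|/2$ for all $2k$-sparse $u$ [21]. Clip each $Ax_i$ to norm 2, which changes it by at most $e^{-cr}$ in mean square. Estimate the mean of the clipped vectors by $y$. The $k$-sparse $u$ minimizing $\|Au-y\|$ is within $4\|y-A\mu\|$ of the true mean $\mu$, and we project it onto the unit ball. Sparsity therefore saves secret memory as well as noise, provided the compression comes before the accumulation.

**Pseudorandom noise.** Our lower bounds concern statistical privacy. Standard additive masking avoids them if one accepts computational privacy [22]. Encode each $x_i$ in fixed point as an integer vector $u_i$. Publish $u_i+F(i)-F(i-1)$ modulo a large integer, where $F$ is pseudorandom and $F(0)=F(n)=0$. Add rounded Gaussian noise to the last message.

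With truly random masks, the transcript is uniform given the noisy total, so it is a post-processing of the Gaussian mechanism. With pseudorandom masks, the only secret state is the key. Hence, if one-way functions exist, Theorem 1 separates computational from statistical DP in secret memory for plain averaging. It also shows that noise regeneration, as in [15], has no general statistically private substitute with $o(d)$ secret bits.

## 6 Conclusion

We studied the memory that privacy itself requires. For arbitrary data, and for i.i.d. data under zCDP, accumulating a few coordinates at a time is optimal for averaging, up to logarithms. No use of top-$k$ selection, error feedback or correlated noise improves on it for general gradients. For i.i.d. data under approximate DP, sublinear secret memory suffices for the optimal rate.

Two questions remain open in that last setting. We have not closed the gap between $d^{1/2}$ and $d^{3/4}$ bits, and we do not give a polynomial-time implementation of Algorithm 2.

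# Appendix

Information is measured in nats.

## A Lower Bounds

### A.1 The hard distribution

The argument combines fingerprinting [8, 9] with the Fisher-information method for communication constraints [23].

Draw $\nu\sim\mathcal N(0,I_d)$ and then, independently given $\nu$, draw $\mu_1,\dots,\mu_W\sim\mathcal N(\nu,I_d)$. The stream has $W$ windows of $m$ examples. Example $i$ of window $w$ is the projection onto the unit ball of
$$
\tilde x_i=\frac{\mu_w+G_i}{\sqrt{24d}},
$$
where the $G_i$ are independent standard Gaussian vectors. Write $\mu=(\mu_1,\dots,\mu_W)$.

In Lemmas 1 and 2, the algorithm makes $p$ passes, has $S$ secret bits, and is either $(1,1/d)$-DP or $1$-zCDP.

**Lemma 1.** $I(\mu;\Pi\mid\nu)\le3m^2W$.

*Proof.* Fix $\nu$, $\mu$ and an index $i$. Let $e(\Pi)$ be a unit vector in the direction of $\mathbb E[G_i\mid\Pi]$, and put $f=\langle G_i,e(\Pi)\rangle^2$. Jensen's inequality gives $\mathbb E\|\mathbb E[G_i\mid\Pi]\|^2\le\mathbb Ef$.

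Let $\Pi'$ be the transcript with example $i$ replaced by $0$. It is independent of $G_i$, so $f'=\langle G_i,e(\Pi')\rangle^2$ is a $\chi_1^2$ variable. We bound $\mathbb Ef$ under each privacy condition.

- Under $(1,1/d)$-DP, condition on $G_i$ and use $0\le f\le\|G_i\|^2$. This gives $\mathbb Ef\le e\,\mathbb Ef'+\mathbb E\|G_i\|^2/d\le6$.
- Under $1$-zCDP, the KL divergence of $(G_i,\Pi)$ from $(G_i,\Pi')$ is at most 1. The Donsker–Varadhan inequality gives $\mathbb Ef\le4(1+\ln\mathbb Ee^{f'/4})=4+2\ln2\le6$.

Now fix only $\nu$ and the means $\mu_{-w}$ of the other windows. Let $g=(\mu_w+G_i)_{i\in w}$ have density $r$, and let $h$ be the standard Gaussian density. The transcript depends on $\mu_w$ only through $g$. So the posterior density of $\mu_w$, relative to its prior, is
$$
F_\Pi(u)=\mathbb E\Big[\frac{\prod_{i\in w}h(g_i-u)}{r(g)}\,\Big|\,\Pi\Big],
\qquad\text{with}\qquad
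\nabla\ln F_\Pi(u)=\sum_{i\in w}\mathbb E[G_i\mid\Pi,\mu_w=u].
$$
The Gaussian log-Sobolev inequality states that $\int F\ln F\le\frac12\int F\|\nabla\ln F\|^2$ for densities $F$ relative to $\mathcal N(\nu,I)$. With the triangle inequality, it gives $I(\mu_w;\Pi\mid\nu,\mu_{-w})\le\frac12\cdot6m^2$.

The $\mu_w$ are independent given $\nu$, so the sum of these quantities over $w$ bounds $I(\mu;\Pi\mid\nu)$. ∎

**Lemma 2.** *Let $\iota=(3m^2+pS)/d$. Then*
$$
\big(\mathbb E\|\hat x-\bar x\|^2\big)^{1/2}\ge
\frac{e^{-2\iota}}{\sqrt{24\,(1+W\min\{1,2\iota\})}}-\frac1{\sqrt{24Wm}}-e^{-d/2}.
$$

*Proof.* Let $\Pi^+$ consist of $\Pi$ and the secret state at the end of every window in every pass. There are $pW$ such states, so Lemma 1 gives $I(\mu;\Pi^+\mid\nu)\le\iota Wd$. The Gaussian distortion-rate bound then gives
$$
\sum_w\mathbb E\|\mu_w-\mathbb E[\mu_w\mid\nu,\Pi^+]\|^2\ge Wd\,e^{-2\iota}.\tag{1}
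$$

**Decoupling the windows.** View each window as a player holding its mean, its examples and its fresh randomness. Given $\nu$, the players are independent. Each successive piece of $\Pi^+$ is a function of earlier pieces and of one player's holdings. Conditioning on such a piece preserves independence. By induction, the $\mu_w$ are independent given $(\nu,\Pi^+)$.

Put $\Phi_w=\mathbb E[\mu_w-\nu\mid\nu,\Pi^+]$ and $\Phi=\sum_w\Phi_w$. For $w\ne w'$, conditional independence gives
$$
\mathbb E\langle\Phi_w,\Phi_{w'}\rangle=\mathbb E\langle\mu_w-\nu,\mu_{w'}-\nu\rangle=0.
$$
Writing $\mathbb E\|\Phi\|^2=tWd$, inequality (1) therefore shows that $t\le1-e^{-2\iota}\le\min\{1,2\iota\}$.

**Bounding the error.** Let $\bar\mu=\frac1W\sum_w\mu_w$ and $\hat\mu=\sqrt{24d}\,\hat x$. The centered Gaussian vector $\xi=\sum_w\mu_w-(W+1)\nu$ is uncorrelated with $\mu$, so it is independent of $(\mu,\Pi^+)$. Its conditional mean given $(\nu,\Pi^+)$ is $\Phi-\nu$. Hence
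$$
\mathbb E\langle\hat\mu,\Phi-\nu\rangle=\mathbb E\langle\hat\mu,\xi\rangle=0.
$$
Since $\mathbb E[\Phi\mid\nu]=0$ and $\mathbb E[\bar\mu\mid\nu,\Pi^+]=\nu+\Phi/W$, we also have
$$
\mathbb E\langle\bar\mu,\Phi-\nu\rangle=-(1-t)d,\qquad \mathbb E\|\Phi-\nu\|^2=(1+Wt)d.
$$
By Cauchy–Schwarz,
$$
\mathbb E\|\hat\mu-\bar\mu\|^2\ge\frac{d(1-t)^2}{1+Wt}.
$$

**Returning to the stream.** The average $\bar x$ differs from $\bar\mu/\sqrt{24d}$ by two terms. The $G_i$ contribute a term of root mean square $1/\sqrt{24Wm}$. For the projection, note that $\tilde x_i\sim\mathcal N(0,I/(8d))$. Gaussian concentration gives $\Pr[\|\tilde x_i\|>1+u]\le e^{-4d(u+1/2)^2}$, so $\mathbb E\|x_i-\tilde x_i\|^2\le e^{-d}$. The triangle inequality completes the proof. ∎

### A.2 Proof of the lower bound in Theorem 1

Put $B=\min(pS,d)$, $k=\lfloor1/\varepsilon\rfloor$, $m=\lfloor\sqrt B\rfloor$ and $W=\lfloor n/(km)\rfloor$. Given $Wm$ examples, repeat each one $k$ times, pad with zeros, run the algorithm, and multiply its output by $n/(Wmk)\le2$. This at most doubles the error. By group privacy, the new algorithm is $(1,(e-1)\delta/\varepsilon)$-DP, and so $(1,1/d)$-DP.

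Apply Lemma 2 with $\iota\le4pS/d$. Since $Wm\ge\sqrt d$ and $m\ge\sqrt B/2$,
$$
\frac{1+W\min\{1,2\iota\}}{Wm}\le\frac{17}{\sqrt d},
\qquad
e^{-4\iota}\ge e^{-16pS/d}\ge d^{-1/4}.
$$
For large $d$, the second term in Lemma 2 is therefore at most a quarter of the first. So is the third, because $W\le e^{d/4}$. Finally, $W\min\{1,2\iota\}\le32\varepsilon n\sqrt B/d$, which gives the stated bound. ∎

### A.3 Proof of Theorem 2

We use group privacy for zCDP [5]: on streams that differ in $k$ examples, the transcripts have KL divergence at most $\rho k^2$.

Split the stream into windows of length $m=\lceil\sqrt{S/\rho}/\gamma\rceil$, the last possibly shorter. Let $m_w$ be the length of window $w$, and $\Pi_w$ what is published during it. Let $\mathcal K_w(\cdot\mid M,\Pi_{<w})$ be the law of $\Pi_w$ when the window starts in state $M$ and its examples are drawn from $P_0$. Define a reference law $Q$ on transcripts by
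$$
Q(\cdot\mid\Pi_{<w})=2^{-S}\sum_M\mathcal K_w(\cdot\mid M,\Pi_{<w})\qquad(w\ge2),
$$
using the actual initial state for $w=1$. This law does not depend on $V$.

Fix $V=v$, and let $P_v$ be the law of the transcript. Let $\tilde P$ be the law obtained by redrawing window $w$ from $P_0$. The two laws agree on $\Pi_{<w}$. The two streams can be coupled so that the number of differences is dominated by $\mathrm{Bin}(m_w,\gamma)$. Group privacy and convexity of the KL divergence give
$$
\mathbb E\,\mathrm{KL}\big(P_v(\cdot\mid\Pi_{<w})\,\|\,\tilde P(\cdot\mid\Pi_{<w})\big)\le\rho(\gamma^2m_w^2+\gamma m_w).
$$

The conditional law $\tilde P(\cdot\mid\Pi_{<w})$ is a mixture over $M$ of the kernels $\mathcal K_w$. It is thus at most $2^SQ(\cdot\mid\Pi_{<w})$. Replacing $\tilde P$ by $Q$ adds at most $S\ln2$ to the divergence, and adds nothing when $w=1$. By the chain rule,
$$
\mathrm{KL}(P_v\|Q)\le\rho\gamma^2mn+\rho\gamma n+\frac nmS\ln2\le2n\gamma(\sqrt{\rho S}+\rho).
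$$
The theorem follows from $I(V;\Pi)\le\mathbb E\,\mathrm{KL}(P_V\|Q)$. ∎

### A.4 Proof of the lower bounds in Theorem 3

**First term.** Apply Lemma 2 with $m=p=1$ and $W=n$. It applies under either privacy notion, and the examples are i.i.d. given $\nu$. Their average is within $1/\sqrt n$ of their population mean in root mean square. Since $\iota\le4S/d\le4$, i.i.d. error $\alpha$ implies
$$
\alpha\ge\frac{c}{\sqrt{1+8nS/d}}-\frac2{\sqrt n}-e^{-d/2}.
$$
Even without privacy we need $n\ge c/\alpha^2$, so both subtracted terms are $O(\alpha)$. For small $\alpha$, this gives $n\ge cd/(S\alpha^2)$.

**Second term.** By a volume argument, the unit ball contains $2^d$ points at mutual distance at least $\frac12$. Let $V$ be uniform among them. Let each example equal $V$ with probability $\gamma=8\alpha$, and $0$ otherwise.

The possible means are at least $4\alpha$ apart. By Markov's inequality, an estimator with error $\alpha$ identifies $V$ with probability at least $\frac34$. Fano's inequality gives $I(V;\Pi)\ge cd$. Theorem 2, with $\rho\le1\le S$, now gives $n\ge cd/(\alpha\sqrt{\rho S})$. ∎

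## B Analysis of Algorithm 1

Each example affects one window, whose counters have $\ell_2$ sensitivity $2\sqrt s$. The algorithm is therefore $\rho$-zCDP, even if gradients are evaluated at points determined by earlier releases. Since $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP [5], the choice $\rho=\varepsilon^2/(8\ln(1/\delta))$ gives $(\varepsilon,\delta)$-DP. The counters fit in $S$ bits when $s=\lfloor S/\lceil\log_2(2n+1)\rceil\rfloor$.

**Upper bound in Theorem 1.** Draw each $I_w$ uniformly and take $m=\lceil\sigma\sqrt s\rceil$. Multiply the released counters by $D/s$ and set the other coordinates to zero. The result is unbiased for the window sum, and each coordinate has second moment at most
$$
\frac Ds(m^2+\sigma^2s)\le5\sigma^2D.
$$
The errors of different windows are independent. If $n\ge m$, the squared error of the average is at most
$$
\frac{5K^2\sigma^2D\lceil n/m\rceil}{n^2}=O\Big(\frac{\sigma d}{n\sqrt s}\Big).
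$$
If $n<m$, or if this bound exceeds one, output zero instead. With $p$ passes, draw $ps$ coordinates for each window and process $s$ of them per pass. This is the same mechanism with $ps$ in place of $s$. ∎

**Upper bound in Theorem 3.** Use $\lceil D/s\rceil$ windows whose sets cover all coordinates, and divide each released counter by $m$. Each coordinate has mean squared error at most $1/m+\sigma^2s/m^2$. It therefore suffices to take $m=O(1/\alpha^2+\sqrt{s/\rho}/\alpha)$. ∎

## C Analysis of Algorithm 2

### C.1 Properties of the partition

Part (c) of the next lemma is the key estimate. Along a direction fixed before the partition is drawn, purity changes about $\sqrt q$ times more slowly than its Lipschitz constant allows.

**Lemma 3.** *Fix $u,v\in\mathbb R^q$.*

*(a) With probability at least $\frac12$, $\kappa(v)\ge0.99$.*

*(b) For every partition, $\kappa$ and each cell mass $z\mapsto\Pr_G[z+\tau G\in\mathcal C]$ are $(1/\tau)$-Lipschitz.*

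*(c) With probability at least $1-2e^{-L}$,*
$$
|\kappa(u)-\kappa(v)|\le400\sqrt{2L}\,\|u-v\|/\alpha.
$$

*Proof.* (a) Two points $u,v$ lie in different cells only if the first ball that covers either one does not cover both. Let $B_u,B_v$ be the balls of radius $\alpha\sqrt q$ around them, and let $\omega_q$ be the volume of the unit ball. The probability of separation is at most
$$
\frac{\mathrm{vol}(B_u\triangle B_v)}{\mathrm{vol}(B_u)}
\le\frac{2\|u-v\|}{\alpha\sqrt q}\cdot\frac{\omega_{q-1}}{\omega_q}
\le\frac{2\|u-v\|}{\alpha}.
$$
Applying this to $v$ and $v+\tau G$ gives $\mathbb E[1-\kappa(v)]\le2\tau\sqrt q/\alpha=1/200$. Markov's inequality proves (a).

(b) The total variation between $\mathcal N(u,\tau^2I)$ and $\mathcal N(v,\tau^2I)$ is at most $\|u-v\|/\tau$.

(c) The law of the random function $\kappa$ is invariant under rigid motions. By Rademacher's theorem and translation invariance, $\kappa$ is almost surely differentiable at any fixed point $z$. The gradient there has a rotation-invariant law and norm at most $1/\tau$. Put $\Delta=v-u$. The sub-Gaussian bound for the uniform law on the sphere gives
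$$
\mathbb E\,e^{\lambda\langle\nabla\kappa(z),\Delta\rangle}\le\exp\Big(\frac{\lambda^2\|\Delta\|^2}{2q\tau^2}\Big).
$$
By Fubini's theorem, $\kappa(v)-\kappa(u)=\int_0^1\langle\nabla\kappa(u+t\Delta),\Delta\rangle\,dt$ almost surely. By Jensen's inequality, this difference satisfies the same exponential bound. Chernoff's bound and $\tau\sqrt q=\alpha/400$ finish the proof. ∎

### C.2 Proof of Theorem 4

Choose large constants $C_1$, then $C_2$, $C_0$ and $C_3$. Set
$$
L=\Big\lceil C_0\ln\frac d{\alpha\delta}\Big\rceil,\qquad R=\lceil C_1L\rceil,\qquad
H=\Big\lfloor\min\Big\{\frac S{C_3L^3},\ d^{3/4}\sqrt{\frac\varepsilon\alpha}\Big\}\Big\rfloor,
$$
$$
q=\big\lceil(H\alpha^2/\varepsilon^2)^{1/3}\big\rceil,\qquad m=\big\lceil C_2qL^2/\alpha^2\big\rceil.
$$
Since $\alpha\le\varepsilon$, we have $1\le q\le H$. Let $N=HLR$ be the largest number of votes in an epoch.

Every union bound below involves at most $L\cdot\mathrm{poly}(d/\alpha)$ events, each of probability $O(2^{-L})$. For large $C_0$, their total probability is at most $\min(\delta,\alpha^2)/10$.

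**Memory.** Stage 1 stores a window index and a bit for each vote. Unless it aborts, at most $2N/q$ votes use any one window, so it needs at most $2N$ counters. Stage 2 needs at most $2H$ counters. Each counter or index takes $O(L)$ bits. The total is $O(HL^3)$, which is at most $S$.

Since $N/q\ge3L$, Chernoff's bound shows that a given window is overloaded with probability at most $e^{-L}$. This event does not depend on the data.

**Privacy.** Fix neighboring streams of sign vectors. The differing example lies in one epoch or in one release window. No secret state is carried from one of these units to the next. Earlier messages therefore have the same law on both streams, and later messages are a common post-processing. It suffices to analyze the affected unit.

*Case 1: an epoch.* In the affected window, each block mean moves by at most $2\sqrt q/m$. Apply Lemma 3(c) to all $HL$ partitions. Outside a failure event over the partitions, each purity changes by at most $C\sqrt{qL}/(m\alpha)$.

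Condition on such partitions, and ignore overloads for now. The votes are independent Bernoulli variables with means in $[\frac14,\frac34]$. Each vote picks the affected window with probability $1/q$. Its mean thus changes by at most
$$
\zeta=\frac{C\sqrt L}{m\alpha\sqrt q},
$$
so the vote is $\varepsilon_0$-DP for this pair of streams, with $\varepsilon_0=4\zeta$. By the choice of $m$ and $q$,
$$
\varepsilon_0\sqrt{2NL}\le\frac{C\sqrt{C_1}}{C_2}\cdot\frac{\alpha\sqrt H}{q^{3/2}}\le\frac\varepsilon2.
$$
Advanced composition [24] states that $N$ such releases are $\big(\varepsilon_0\sqrt{2NL}+N\varepsilon_0(e^{\varepsilon_0}-1),\,e^{-L}\big)$-DP. The first parameter is at most $\varepsilon$. Accounting for bad partitions and overloads gives $(\varepsilon,\delta)$-DP.

*Case 2: a release window.* By Lemma 3(b), every purity and every cell mass changes by at most
$$
\frac{2\sqrt q}{m\tau}=\frac{800q}{m\alpha}\le\frac{\varepsilon}{8L}.
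$$
The outcome of the Laplace test is thus $\varepsilon$-DP. If the minimum purity on the first stream exceeds $\frac58$, each heaviest cell has mass above $\frac12$ on both streams. The released centers are then identical. Otherwise, the test passes on the first stream with probability at most $e^{-L}$. In either case the window satisfies the $(\varepsilon,e^{-L})$-DP inequality.

**Accuracy.** Suppose the examples are i.i.d., and let $\mu_b$ be the population mean of block $b$. By a union bound, the following hold together with probability at least $1-\alpha^2$.

1. No window is overloaded, and every Laplace variable is at least $-\frac18$.
2. Every window mean $v$ of block $b$ satisfies $\|v-\mu_b\|\le\sqrt{2qL/m}$, by Hoeffding's inequality in each coordinate.
3. For every such $v$ and every partition of the block, $|\kappa(v)-\kappa(\mu_b)|\le800/\sqrt{C_2}\le0.01$. This is Lemma 3(c), since the partitions are independent of the data.
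4. Every block has a partition with $\kappa(\mu_b)\ge0.99$, by Lemma 3(a).
5. For every partition, twice the fraction of ones minus $\frac12$ is within $0.01$ of its average purity over the epoch. This is Hoeffding's inequality for the $R$ votes.

By items 3–5, each selected partition has $\kappa(\mu_b)\ge0.95$. Its purity in the release window is then at least $0.94$, so every test passes.

Since $\Pr[\|G\|>2\sqrt q]\le\frac14$, the heaviest cell contains a point within $2\tau\sqrt q$ of $v_b$. The distance from its center to $\mu_b$ is therefore at most
$$
\alpha\sqrt q+2\tau\sqrt q+\sqrt{2qL/m}\le2\alpha\sqrt q.
$$
On this event the final error is at most $2K\alpha$, and it is always at most 2. The i.i.d. error is thus $O(\alpha)$. Running the algorithm with $\alpha$ divided by a constant makes it at most $\alpha$.

**Number of examples.** The two stages read $O(d/H+q)$ windows, so
$$
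n=O\Big(\frac{L^2}{\alpha^2}\Big(\frac{dq}H+q^2\Big)\Big)
=\tilde O\Big(\frac d{H\alpha^2}+\frac d{H^{2/3}\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha^2}+\frac{H^{2/3}}{\alpha^{2/3}\varepsilon^{4/3}}\Big).
$$
The last term is at most $\sqrt d/(\alpha\varepsilon)$, by the cap on $H$. If $H$ is set by the memory budget, this is the claimed bound. If $H$ is set by the cap, the second term is $O(\sqrt d/(\alpha\varepsilon))$, and the first is of the order of the geometric mean of $\sqrt d/(\alpha\varepsilon)$ and $1/\alpha^2$. This proves both statements of the theorem. ∎
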